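# The Solid-Angle Vote and the Price of Being Bayesian

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, Exponential Weights for logistic regression with a Gaussian prior of growing scale converges to a *solid-angle vote* over separating directions (Di Gennaro et al., 2026). We ask whether this vote is an optimal way to predict $n$ labels with margin $\gamma$, and answer exactly when the dimension is unrestricted. Among Bayesian predictors it is optimal. Its worst-case log-loss is an explicit one-dimensional integral, asymptotic to $(\gamma^{-2}-1)\log(n\gamma^2)$, and no prior over any class of experts does better. Among all predictors it is not. We solve the minimax problem by a scalar recursion and show that its value is $k(\gamma)\log n+O_\gamma(1)$, for an explicit integer $k(\gamma)\sim 1/(4\gamma^2)$. Being Bayesian therefore costs a factor that tends to $4$ for small margins, where a single sigmoid is asymptotically minimax. For $\gamma>1/3$ the factor is unbounded, because the minimax loss does not grow with $n$.

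## 1 Introduction

In online logistic regression, a learner sees $x_t\in\mathbb R^d$, announces probabilities $\hat p_t(x_t,\pm1)$, and then observes the label $y_t$. Its cumulative loss is

$$L_n=\sum_{t=1}^n-\log \hat p_t(x_t,y_t).$$

Near-optimal regret against linear predictors of norm at most $B$ is achieved by Bayesian mixtures of sigmoids, that is, by Exponential Weights (EW) (Kakade and Ng, 2005; Foster et al., 2018).

Di Gennaro et al. (2026) studied EW with prior $\mathcal N(0,B^2I_d)$ on separable data. As $B\to\infty$, the probability it gives to a label tends to the fraction of separating directions that predict that label. For covariates in the unit ball with margin $\gamma$, they proved $L_n\le(d-1)\log(2/\gamma)+O(\log d)$ for all large $B$. They also related the limiting posterior to the hard-margin Support Vector Machine (SVM).

The guarantees of the SVM do not depend on the dimension, so it is natural to measure the vote by the same standard. One might also hope to improve it with another prior, another link function, or nonlinear experts.

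> ***Q1.** What is the worst-case loss of the solid-angle vote in unrestricted dimension, and can any Bayesian predictor improve on it?*

Bayesian predictors share a property that the online protocol does not require: their cumulative loss is unchanged when the sample is reordered.

> ***Q2.** How much can be gained by leaving the Bayesian family?*

### 1.1 Summary of key contributions

- **The vote is the best Bayesian predictor.** We compute its worst-case loss exactly (Theorem 1). For every $n$ and every $\gamma>n^{-1/2}$, this is also the optimal worst-case loss over all priors on all classes of experts, as $d\to\infty$ (Theorem 2). The leading term is already optimal when $d\gg\gamma^{-2}\log n$.

- **No Bayesian predictor is minimax.** We determine the minimax loss exactly (Theorem 3) and find the integer that governs its growth (Theorem 4). For small margins, one sigmoid updated in time $O(d)$ per round attains the leading term (Theorem 5). This term is a quarter of the Bayesian optimum (Corollary 6).

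### 1.2 Related Work

Minimax regret under the log-loss has been studied for general classes (Rakhlin and Sridharan, 2015; Bilodeau et al., 2020) and for logistic regression (Shamir, 2020; Wu et al., 2022). It is given by a Shtarkov sum maximized over covariate trees (Shtarkov, 1987; Liu et al., 2024). We are not aware of an earlier evaluation of this maximum, or of its leading constant, under a margin condition.

| Predictor | Bayesian | Worst-case loss |
|---|---|---|
| Gaussian EW, large $B$ (Di Gennaro et al., 2026) | yes | $\le(d-1)\log(2/\gamma)+O(\log d)$ |
| Perceptron (Novikoff, 1962), smoothed | no | $\le\lfloor\gamma^{-2}\rfloor\log n+O(1)$ |
| Solid-angle vote, best Bayesian (Theorems 1, 2) | yes | $(\gamma^{-2}-1+o(1))\log n$ |
| Single sigmoid (Theorem 5) | no | $\le\frac14\gamma^{-2}\log n+O(1)$ |
| Minimax (Theorems 3, 4) | no | $k(\gamma)\log n+O(1)$ |

*Table 1: Cumulative log-loss for fixed $\gamma$ as $n\to\infty$. The dimension is unrestricted in all rows but the first.*

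**Volume of the version cone.** Estimates of this volume, including dimension-free ones obtained by shifting a Gaussian, underlie PAC-Bayesian margin bounds (Herbrich and Graepel, 2002; Langford and Shawe-Taylor, 2002). The decay of equicorrelated orthant probabilities was studied by Pinasco et al. (2021). We deduce the exact form of Theorem 1 from the comparison with which Mulgund (2026) settled the weak simplex conjecture. That comparison rests on an inequality of Nakamura and Tsuji (2025).

**Optimal priors.** The best worst-case prior mass of a realizable sample appears in private learning as the reciprocal of a fractional clique number (Alon et al., 2024). Our bound on it uses the noise stability theorem of Borell (1985); see also Isaksson and Mossel (2012). The argument is related to the optimality of random hyperplane rounding (Feige and Schechtman, 2002).

**Online margin algorithms.** We use two known update rules: the relaxed online maximum margin algorithm (ROMMA) of Li and Long (2002), and the passive-aggressive rule of Crammer et al. (2006). Adversaries that play fresh orthogonal directions appear in Abernethy et al. (2008). The predictor in Theorem 4 trades mistakes for abstentions, as in Sayedi et al. (2010).

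## 2 Preliminaries

A sequence $(x_t,y_t)_{t\le n}$ is *$\gamma$-separable* if $\|x_t\|\le1$ and some unit vector $u$ satisfies $y_t\langle u,x_t\rangle\ge\gamma$ for all $t$. On such a sequence, the regret against the ball of any radius $B\ge\gamma^{-1}\log n$ lies in $[L_n-1,L_n]$, so we work with $L_n$.

Throughout, $0<\gamma<1$ and $n\gamma^2>1$. If $n\gamma^2\le1$, every labeling of $n$ orthonormal vectors is $\gamma$-separable, and predicting $1/2$ is optimal.

Let $V_n(\gamma,d)$ be the infimum, over all predictors, of the worst-case loss on $\gamma$-separable sequences in $\mathbb R^d$. Set $V_n(\gamma)=\sup_dV_n(\gamma,d)$.

**Notation.** We write $a_t=y_tx_t/\|x_t\|$ and $Q=\gamma^{-2}$. Note that $\langle u,a_t\rangle\ge\gamma$. The sigmoid is $\sigma$, the logistic loss is $\ell=-\log\sigma$, and $h$ is the binary entropy in nats. A standard normal variable $Z$ has density $\varphi$ and distribution function $\Phi$. The all-ones $n\times n$ matrix is $J$.

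### 2.1 Bayesian predictors

A predictor is *Bayesian* if, for every $m$,

$$\prod_{t\le m}\hat p_t(x_t,y_t)=\int\prod_{t\le m}f_\omega(x_t,y_t)\,\Pi(d\omega).\tag{1}$$

Here $\Pi$ is any probability measure, and the experts $f_\omega\ge0$ are jointly measurable with $f_\omega(x,1)+f_\omega(x,-1)=1$. Both may depend on $n$, $d$ and $\gamma$. This covers EW with unit learning rate and any prior, Gaussian process classifiers, and Bayesian neural networks. Let $V_n^{\rm B}(\gamma,d)$ be the analogue of $V_n(\gamma,d)$ for Bayesian predictors.

The solid-angle vote is the Bayesian predictor whose experts are the halfspaces $\operatorname{sign}\langle\theta,\cdot\rangle$, with $\theta\sim\mathcal N(0,I_d)$. Its loss is

$$L_n^\infty=-\log\mathbb P\big(\langle\theta,a_t\rangle>0\text{ for all }t\le n\big).$$

## 3 Optimality among Bayesian predictors

Define

$$\Lambda_n(\gamma)=-\log\mathbb E\,\Phi(cZ)^n,\qquad c=\sqrt{\frac{\gamma^2-1/n}{1-\gamma^2}}.$$

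**Theorem 1.** *In every dimension, $L_n^\infty\le\Lambda_n(\gamma)$ on every $\gamma$-separable sequence. Equality is attained when $d\ge n$. If $n\gamma^2\to\infty$ with $\gamma$ bounded away from $1$, then*

$$\Lambda_n(\gamma)=(1+o(1))\,(\gamma^{-2}-1)\log(n\gamma^2).$$

*Sketch of proof.* We move every example onto the margin, which shrinks the version cone. After removing a common Gaussian factor, Mulgund's comparison shows that equiangular examples give the smallest cone. ∎

The next result answers Q1.

**Theorem 2.** *We have $\lim_{d\to\infty}V_n^{\rm B}(\gamma,d)=\Lambda_n(\gamma)$. Moreover, if $\varepsilon\in(0,1]$ and $d\ge1+10\log(2n)/(\varepsilon\gamma)^2$, then*

$$\frac{1-1/(n\gamma^2)}{(1+\varepsilon)^2}\,\Lambda_n(\gamma)-\log2\ \le\ V_n^{\rm B}(\gamma,d)\ \le\ \Lambda_n(\gamma).$$

*Sketch of proof.* Draw the examples as independent noisy copies of one hidden Gaussian vector, with random signs. The expected likelihood of an expert is then the $n$-th moment of a smoothed function of mean $1/2$. By Borell's theorem, a halfspace maximizes this moment. The bound holds for each expert, so it survives integration against any prior. ∎

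**Remark.** Call a measurable predictor *order-invariant* if it is defined for all horizons and its cumulative loss is unchanged by permuting the examples. The lower bounds of Theorem 2 hold for every such predictor (Appendix B.2). Any improvement on the vote in high dimension must therefore make the cumulative loss depend on the order.

## 4 Minimax prediction and the price of being Bayesian

### 4.1 An exact solution

ROMMA maintains one vector, a relaxation of the SVM solution. Set $w_1=a_1$. For $t\ge2$, let $s_t=\langle w_{t-1},a_t\rangle$, let $a_t^\perp$ be the component of $a_t$ orthogonal to $w_{t-1}$, and put

$$w_t=\begin{cases}w_{t-1},&s_t\ge1,\\ w_{t-1}+(1-s_t)\,a_t^\perp/\|a_t^\perp\|^2,&s_t<1.\end{cases}\tag{2}$$

The squared norm $q_t=\|w_t\|^2$ satisfies $q_1=1$ and $q_t=T(q_{t-1},s_t)$, where

$$T(q,s)=q+\frac{q\,(1-s)_+^2}{q-s^2},\qquad q\ge1,\quad |s|\le\sqrt q.$$

By convention, $T(q,s)=q$ for $s\ge1$ and $T(q,-\sqrt q)=\infty$. Define integers $N_m(q)$ by $N_m(\infty)=0$ and

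$$N_0(q)=\mathbf 1\{q\le Q\},\qquad N_{m+1}(q)=\max_{0\le s\le\sqrt q}\big[N_m(T(q,s))+N_m(T(q,-s))\big].\tag{3}$$

**Theorem 3.** *We have $V_n(\gamma)=\log\big(2N_{n-1}(1)\big)$, and $V_n(\gamma,d)=V_n(\gamma)$ for $d\ge n$. In every dimension, this loss is guaranteed by predicting $1/2$ in round one and then*

$$\hat p_t(x_t,y)\ \propto\ N_{n-t}\Big(T\big(q_{t-1},\,y\langle w_{t-1},x_t\rangle/\|x_t\|\big)\Big).$$

*Sketch of proof.* Separability forces $q_n\le Q$. Conversely, an adversary who combines $w_{t-1}$ with a fresh coordinate produces a $\gamma$-separable sequence whenever $q_n\le Q$. The relaxation is thus exact in the worst case, and it remains to count label sequences. ∎

To describe the growth of (3), define

$$Q_1=9,\qquad Q_{j+1}=Q_j+4+\frac4{Q_j-1},\qquad k(\gamma)=\#\{j\ge1:Q_j\le\gamma^{-2}\}.$$

The first thresholds are $9$, $13.5$ and $17.82$.

**Theorem 4.** *For every fixed $\gamma$,*

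$$V_n(\gamma)=k(\gamma)\log n+O_\gamma(1),$$

*and a predictor using $O(d)$ operations per round attains this rate. In particular, the minimax loss is bounded in $n$ if and only if $\gamma>1/3$. The thresholds satisfy $4j+5\le Q_j\le4j+5+\log j$.*

*Sketch of proof.* For any $\tau<1$, only boundedly many rounds have $|s_t|\le\tau$, so the learner can predict $1/2$ in all of them. When $\tau$ is close to $1$, a mistake in any other round raises $q$ by almost $4$ or more. Only these mistakes cost $\log n$. ∎

**Remark.** It follows that $n$ points have $O_\gamma(n^{k(\gamma)})$ labelings with margin $\gamma$. For small $\gamma$, this exponent is about a quarter of the number $\lfloor\gamma^{-2}\rfloor$ of points that can be shattered with that margin.

### 4.2 A single sigmoid

The following estimate is uniform in $n$ and $\gamma$. Let $p\in(0,1/2)$ solve $4p(1-p)=1/(n\gamma^2)$, and let $\kappa=\frac1{1-2p}\log\frac{1-p}p$. Starting from $v_1=0$, consider

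$$\hat p_t(x_t,y)=\sigma\big(\kappa y\langle v_t,x_t\rangle\big),\qquad v_{t+1}=v_t+\big(1-y_t\langle v_t,x_t\rangle\big)_+\,y_tx_t.\tag{4}$$

**Theorem 5.** *The predictor (4) has $L_n\le n\,h(p)$ on every $\gamma$-separable sequence. For an absolute constant $C$,*

$$n\,h(p)-C\log(2/\gamma)\log n\ \le\ V_n(\gamma)\ \le\ n\,h(p).$$

*Sketch of proof.* The squared hinge losses of $v_t$ sum to at most $Q$. The quadratic bound of Jaakkola and Jordan (2000) converts this into a bound on the logistic loss. For the lower bound, we use a constant $s$ in (3). ∎

**Remark.** For small fixed $\gamma$, the gain does not rely on tuning. With $\kappa_t=\frac{t+1}{t-1}\log t$ in round $t\ge2$, the predictor (4) needs neither $n$ nor $\gamma$, and it satisfies $L_n\le\frac{\log n+2}{4\gamma^2}+\log(n+1)$.

Together, these results answer Q2.

**Corollary 6.**

1. *For fixed $\gamma$ and $n\to\infty$, the ratio $\Lambda_n(\gamma)/V_n(\gamma)$ tends to $(\gamma^{-2}-1)/k(\gamma)>4$. This limit is infinite when $\gamma>1/3$.*
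2. *If $\gamma\to0$ and $n\gamma^2\to\infty$, the ratio tends to $4$.*
3. *If in addition $d\gamma^2/\log n\to\infty$, the worst-case loss of every Bayesian predictor in $\mathbb R^d$ is at least $4-o(1)$ times that of (4).*

## 5 Conclusions

In high dimension, the solid-angle vote achieves the best worst-case loss that any choice of prior and experts can achieve on separable data. Its remaining gap to the minimax loss is the cost of order invariance. Our results leave three questions open: (i) the ratio of the two optimal losses when $d$ is of order $\gamma^{-2}\log n$; (ii) whether EW with a learning rate other than one, which is not of the form (1), can be minimax; and (iii) the corresponding constants for more than two classes.

# Appendix

## A Gaussian inequalities

The three lemmas in this section are known. We include proofs of the forms we need.

Let $\lambda=\varphi/\Phi$. This is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, and it satisfies the classical bounds $\lambda(z)>-z$ and $-1<\lambda'<0$. Hence $\psi(z)=-\log\Phi(-z)$ is positive and increasing, with $\psi'(z)>z$, $0<\psi''<1$ and $\psi'(0)<1$. Therefore

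$$z_+^2/2\le\psi(z)\le z_+^2/2+z_++\log2.\tag{5}$$

On $[0,\infty)$, the function $2\psi-z\psi'$ starts positive and has derivative $\psi'-z\psi''>0$. So $\psi(z)/z^2$ decreases on $(0,\infty)$. Using monotonicity of $\psi$ for $z\le0$, we obtain

$$\psi(rz)\le r^2\psi(z)\qquad(r\ge1,\ z\in\mathbb R).\tag{6}$$

**Lemma 7** (Nakamura and Tsuji, 2025; Mulgund, 2026). *Let $X$ be a centered Gaussian vector with unit variances. Let $f_i\ge0$ be bounded log-concave functions on $\mathbb R$ with $\mathbb Ef_i(Z)>0$ and $\mathbb EZf_i(Z)=0$. Then $\mathbb E\prod_if_i(X_i)\ge\prod_i\mathbb Ef_i(Z)$.*

*Proof.* Normalize so that $\mathbb Ef_i(Z)=1$, and write $I(f)=\mathbb E\prod_if_i(X_i)$. Define

$$\mathcal Df_i(x)=\mathbb E\Big[f_i\Big(\frac{x+Z}{\sqrt2}\Big)f_i\Big(\frac{x-Z}{\sqrt2}\Big)\Big].$$

This function is bounded, and it is log-concave by Prékopa's theorem. If $Y,Y'$ are independent with density $f_i\varphi$, then $(Y+Y')/\sqrt2$ has density $(\mathcal Df_i)\varphi$.

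Let $X'$ be an independent copy of $X$. Then $(X\pm X')/\sqrt2$ are also independent copies of $X$, so

$$I(f)^2=\mathbb E\prod_if_i\Big(\frac{X_i+X_i'}{\sqrt2}\Big)f_i\Big(\frac{X_i-X'_i}{\sqrt2}\Big).$$

Given $X$, the $i$-th factor is an even log-concave function of $X_i'$, so its superlevel sets are symmetric intervals. The inequality of Šidák (1967), $\mathbb P(|X_i'|\le r_i\ \forall i)\ge\prod_i\mathbb P(|X_i'|\le r_i)$, gives $I(f)^2\ge I(\mathcal Df)$. Iterating, $I(f)^{2^m}\ge I(\mathcal D^mf)$.

The density $f_i\varphi$ is bounded and centered, with finite variance. By the local central limit theorem, $(\mathcal D^mf_i)\varphi$ converges pointwise to a Gaussian density. Fatou's lemma gives $\liminf_mI(\mathcal D^mf)>0$, which forces $I(f)\ge1$. ∎

**Lemma 8** (Mulgund, 2026). *Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma\succeq J/n$ has unit diagonal. Then $\mathbb P(X_i+b>0\ \forall i)\ge\Phi(b)^n$ for every $b\in\mathbb R$.*

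*Proof.* By passing to $(1-\varepsilon)\Sigma+\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume $\Sigma\succ0$.

For $x\ge0$, let $\chi(x)=\sup_z\{\log\Phi(z)-xz\}$. This function is continuous. On $(0,\infty)$ we have $\chi'=-\lambda^{-1}$, the negative of the inverse function of $\lambda$. Hence $\chi''>1$ and $\chi'(0+)=-\infty$. Taking $z=-x$ and using (5) gives $\chi(x)\ge x^2/2-x-\log2$. Consequently

$$\Psi(\alpha)=\tfrac12\alpha^\top\Sigma\alpha+\sum_i\big[\chi(\alpha_i)-\tfrac12\alpha_i^2+b\alpha_i\big]$$

attains its minimum over $[0,\infty)^n$ at an interior point $\alpha$. With $z_i=\lambda^{-1}(\alpha_i)$, stationarity reads $(\Sigma\alpha)_i+b=z_i+\alpha_i$.

Put $f_i(x)=e^{-\alpha_ix}\mathbf 1\{x+z_i+\alpha_i>0\}$. The measure $f_i\varphi$ has mass $e^{\alpha_i^2/2}\Phi(z_i)$ and barycenter $\lambda(z_i)-\alpha_i=0$. Shifting $X$ by $\Sigma\alpha$ and applying Lemma 7,

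$$\begin{aligned}\log\mathbb P(X_i+b>0\ \forall i)&=-\tfrac12\alpha^\top\Sigma\alpha+\log\mathbb E\prod_if_i(X_i)\\&\ge-\tfrac12\alpha^\top\Sigma\alpha+\sum_i\big[\tfrac12\alpha_i^2+\log\Phi(z_i)\big].\end{aligned}$$

Since $\log\Phi(z_i)=\chi(\alpha_i)+\alpha_iz_i$, stationarity shows that the last expression equals $\Psi(\alpha)$.

Let $\bar\alpha$ be the average of the $\alpha_i$. We have $\alpha^\top\Sigma\alpha\ge n\bar\alpha^2$, and the bracket in the definition of $\Psi$ is convex. By Jensen's inequality, $\Psi(\alpha)\ge n[\chi(\bar\alpha)+b\bar\alpha]\ge n\log\Phi(b)$. ∎

**Lemma 9** (Borell, 1985). *Let $G\sim\mathcal N(0,I_d)$, let $b>0$, and let $f:\mathbb R^d\to[0,1]$ satisfy $\mathbb Ef(G)=1/2$. Define $Uf(x)=\mathbb Ef\big((bx+G)/\sqrt{1+b^2}\big)$. Then $\mathbb E[Uf(G)^n]\le\mathbb E\,\Phi(bZ)^n$.*

*Proof.* By the Neyman–Pearson lemma for two shifted Gaussians, $\Phi^{-1}\circ Uf$ is $b$-Lipschitz (cf. Bakry and Ledoux, 1996). By Gaussian isoperimetry, $\Phi^{-1}(Uf(G))$ has the law of $\zeta(Z)$ for some nondecreasing $b$-Lipschitz function $\zeta$.

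Both $A=\Phi(\zeta(Z))$ and $A'=\Phi(bZ)$ have mean $1/2$. Hence the continuous nondecreasing function $bz-\zeta(z)$ vanishes at some $z_0$. Let $p_0=\Phi(bz_0)$. Then $A'\ge A\ge p_0$ on $\{Z\ge z_0\}$, and $A'\le A\le p_0$ on $\{Z\le z_0\}$. In both cases $A'^n-A^n\ge np_0^{n-1}(A'-A)$. Taking expectations proves the claim. ∎

## B Proofs of Section 3

Let $\rho=(n\gamma^2-1)/(n-1)$, so that $c^2=\rho/(1-\rho)$ and $\gamma^2=\rho+(1-\rho)/n$. If $M$ is the maximum of $n$ independent standard normals, independent of $Z$, then for $b>0$,

$$F(b):=\mathbb E\,\Phi(bZ)^n=\mathbb P(M<bZ)=\mathbb E\,e^{-\psi(M/b)}.\tag{7}$$

### B.1 Proof of Theorem 1

**Upper bound.** Let $\sum_t\pi_ta_t=gu$, with $\|u\|=1$, be the point of least norm in the convex hull of the $a_t$. Then $g\ge\gamma$. Also $g_t:=\langle a_t,u\rangle\ge g$, with equality whenever $\pi_t>0$. If $g=1$, all the $a_t$ coincide and $L_n^\infty=\log2\le\Lambda_n(\gamma)$. So assume $g<1$.

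Write

$$X_t:=\langle\theta,a_t\rangle=g_tZ+\sqrt{1-g_t^2}\,Y_t,$$

where $Z=\langle\theta,u\rangle$ and $Y$ is a centered Gaussian vector with unit variances, independent of $Z$. If $g_t=1$, take $Y_t$ to be a fresh standard normal.

Set $X_t'=gZ+\sqrt{1-g^2}\,Y_t$. If all the $X_t'$ are positive, then $gZ=\sum_t\pi_tX_t'>0$. Since $g_t\ge g$, all the $X_t$ are then positive. Thus $e^{-L_n^\infty}\ge\mathbb P(X_t'>0\ \forall t)$.

The correlation matrix $\Sigma'$ of $X'$ satisfies $\Sigma'\succeq\gamma^2J$. Hence $\Sigma=(\Sigma'-\rho J)/(1-\rho)$ has unit diagonal and satisfies $\Sigma\succeq J/n$. The vector $X'$ has the law of $(\sqrt\rho\,Z+\sqrt{1-\rho}\,\tilde X_t)_t$, with $\tilde X\sim\mathcal N(0,\Sigma)$ independent of $Z$. Conditioning on $Z$ and applying Lemma 8 with $b=cZ$ gives $e^{-L_n^\infty}\ge F(c)$.

**Equality.** Take $n$ unit vectors in $\mathbb R^n$ with pairwise inner products $\rho$, all labeled $+1$. Their normalized average separates them with margin $\gamma$. Here $X'=X$ and $\Sigma=I$, so the bound is attained.

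**Asymptotics.** Let $A=c^{-2}=(1+o(1))(\gamma^{-2}-1)$ and $W=\psi(M)$. By (5), for each $\varepsilon>0$ there is $C_\varepsilon$ with $z_+^2/2\le\psi(z)\le(1+\varepsilon)z_+^2/2+C_\varepsilon$. Hence

$$\frac{A}{1+\varepsilon}(W-C_\varepsilon)\le\psi(M/c)\le(1+\varepsilon)AW+C_\varepsilon.$$

The variable $e^{-W}$ is the minimum of $n$ independent uniforms. So for $\beta>0$,

$$-\log\mathbb Ee^{-\beta W}=\sum_{j=1}^n\log\Big(1+\frac\beta j\Big)\in\Big[\beta\log\frac n{1+\beta},\ \beta\log\Big(1+\frac n\beta\Big)+\beta\Big].$$

For $\beta=(1+\varepsilon)^{\pm1}A$, both endpoints equal $\beta(\log(n\gamma^2)+O(1))$. Insert these estimates in (7) and let $\varepsilon\downarrow0$. ∎

### B.2 Proof of Theorem 2

The upper bounds follow from Theorem 1, since the vote is Bayesian.

**A random sequence.** Fix $b>c$. Let $G_0,\dots,G_n$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $y_1,\dots,y_n$ be independent uniform signs. Set

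$$a_t=\frac{bG_0+G_t}{\|bG_0+G_t\|},\qquad x_t=y_ta_t.$$

For an expert $f_\omega$, define

$$\bar f_\omega(v)=\tfrac12f_\omega(v/\|v\|,1)+\tfrac12f_\omega(-v/\|v\|,-1).$$

By symmetry, $\bar f_\omega$ has Gaussian mean $1/2$. Given $G_0$, the pairs $(x_t,y_t)$ are independent, and $\mathbb E[f_\omega(x_t,y_t)\mid G_0]=U\bar f_\omega(G_0)$. By (1) and Lemma 9,

$$\mathbb Ee^{-L_n}=\int\mathbb E\big[U\bar f_\omega(G_0)^n\big]\,\Pi(d\omega)\le F(b).$$

Let $\mathcal E$ be the event that the sequence is $\gamma$-separable. Restricting the expectation to $\mathcal E$ gives

$$V_n^{\rm B}(\gamma,d)\ge-\log F(b)+\log\mathbb P(\mathcal E).\tag{8}$$

**The limit $d\to\infty$.** The inner products $\langle a_s,a_t\rangle$, $s\ne t$, converge in probability to $\rho'=b^2/(1+b^2)>\rho$. The least norm in the convex hull of the $a_t$ is a continuous function of their Gram matrix. It therefore converges to $\sqrt{\rho'+(1-\rho')/n}>\gamma$. When positive, this least norm is the margin, so $\mathbb P(\mathcal E)\to1$. Letting $b\downarrow c$ in (8) proves the first claim.

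**Finite $d$.** Let $c_0=\gamma/\sqrt{1-\gamma^2}$, $b=(1+\varepsilon)c_0$ and $u=G_0/\|G_0\|$. Write $G_t=\xi_tu+G_t^\perp$ with $G_t^\perp\perp u$. Then $\langle a_t,u\rangle\ge\gamma$ if and only if

$$Y_t:=b\|G_0\|+\xi_t-c_0\|G_t^\perp\|\ge0.$$

The three terms are independent. So $Y_t$ has the law of a $\sqrt{1+5c_0^2}$-Lipschitz function of a standard Gaussian vector in $\mathbb R^{2d}$. Its mean is at least $\varepsilon c_0\mathbb E\|G_0\|\ge\varepsilon c_0\sqrt{d-1}$. Since $c_0^2/(1+5c_0^2)\ge\gamma^2/5$, Gaussian concentration gives

$$\mathbb P(Y_t<0)\le e^{-\varepsilon^2\gamma^2(d-1)/10}\le\frac1{2n}.$$

Hence $\mathbb P(\mathcal E)\ge1/2$.

Let $r=b/c$, so that $r^2=(1+\varepsilon)^2/(1-1/(n\gamma^2))$. By (6), (7) and Jensen's inequality,

$$F(c)\ge\mathbb Ee^{-r^2\psi(M/b)}\ge F(b)^{r^2}.$$

Thus $-\log F(b)\ge\Lambda_n(\gamma)/r^2$, and (8) completes the proof. ∎

**Order-invariant predictors.** Feed such a predictor independent uniform points of the sphere, and draw each label from its own prediction. The resulting infinite sequence of pairs is exchangeable. By de Finetti's theorem, it is conditionally i.i.d. given a random measure $\omega$. By the law of large numbers, the first marginal of $\omega$ is almost surely uniform.

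Let $f_\omega$ be a jointly measurable version of the conditional law of the label under $\omega$. Then (1) holds for almost every tuple of covariates on the sphere. The covariates constructed above have a joint density, so (8) holds unchanged.

## C Proofs of Section 4

**Lemma 10** (cf. Li and Long, 2002). *On a $\gamma$-separable sequence, the update (2) is well defined, $q_t=T(q_{t-1},s_t)$, and $q_n\le Q$.*

*Proof.* Let $w^*=u/\gamma$, so that $\langle w^*,a_t\rangle\ge1$ for all $t$. We show by induction that $\langle w^*,w_t\rangle\ge q_t$. The Cauchy–Schwarz inequality then gives $q_t\le Q$.

The claim holds for $t=1$. For $t\ge2$, write $q=q_{t-1}$ and $s=s_t$. There is nothing to prove if $s\ge1$, so let $s<1$. Both $a_t$ and $w_{t-1}$ have positive inner product with $w^*$, so $s>-\sqrt q$. Hence $\|a_t^\perp\|^2=1-s^2/q>0$, and Pythagoras' theorem gives $q_t=T(q,s)$. Moreover,

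$$w_t=\frac{q-s}{q-s^2}\,w_{t-1}+\frac{q(1-s)}{q-s^2}\,a_t.$$

Both coefficients are positive, so

$$\langle w^*,w_t\rangle\ge\frac{q(q-s)+q(1-s)}{q-s^2}=T(q,s).\qquad∎$$

**Lemma 11.** *Fix a rule that, in each round $t\ge2$, chooses $s\in[0,\sqrt{q_{t-1}}]$ as a function of the past labels. Set $q_1=1$ and $q_t=T(q_{t-1},y_ts)$, with $\infty$ absorbing. If $N$ label sequences end with $q_n\le Q$, then $V_n(\gamma,d)\ge\log N$ for all $d\ge n$.*

*Proof.* Let $e_1,\dots,e_n$ be orthonormal. Play $x_1=e_1$ and

$$x_t=\frac s{q_{t-1}}\,w_{t-1}+\sqrt{1-\frac{s^2}{q_{t-1}}}\;e_t,$$

with $w_t$ given by (2). If $q_{t-1}=\infty$, continue arbitrarily.

By induction, $w_{t-1}$ and all earlier examples lie in the span of $e_1,\dots,e_{t-1}$. So $\|x_t\|=1$, $s_t=y_ts$, and $w_t-w_{t-1}$ is a multiple of $e_t$. The update therefore preserves all earlier inner products $\langle w,a_i\rangle$, and it ensures $\langle w_t,a_t\rangle\ge1$. Consequently $w_n/\|w_n\|$ has margin at least $q_n^{-1/2}$ on the whole sequence.

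Each of the $N$ label sequences thus gives a $\gamma$-separable sequence. Against this adversary, the numbers $e^{-L_n}$ sum to one over all label sequences. One of the $N$ sequences therefore has $L_n\ge\log N$. ∎

### C.1 Proof of Theorem 3

Choose a maximizer in (3) in every round. A maximizer exists because the values are bounded integers. Exactly $2N_{n-1}(1)$ label sequences then end with $q_n\le Q$, and Lemma 11 gives the lower bound.

For the upper bound, taking $s=1$ in (3) shows that $N_m(q)\ge1$ whenever $q\le Q$. By Lemma 10, the stated predictor is therefore well defined on $\gamma$-separable sequences. Its normalizing constant in round $t$ is at most $N_{n-t+1}(q_{t-1})$. Hence

$$e^{-L_n}\ge\frac12\prod_{t=2}^n\frac{N_{n-t}(q_t)}{N_{n-t+1}(q_{t-1})}=\frac{N_0(q_n)}{2N_{n-1}(1)}=\frac1{2N_{n-1}(1)}.\qquad∎$$

### C.2 Proof of Theorem 4

Write $k=k(\gamma)$. Direct calculation gives $T(1,-1/3)=3$, $T(3,-1)=Q_1$ and $T(Q_j,-1)=Q_{j+1}$.

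**Lower bound.** We may assume $k\ge1$. In Lemma 11, use $s=1/3$ in round two and $s=1$ afterwards. If $y_2=-1$ and exactly $k$ later labels equal $-1$, then $q_n=Q_k\le Q$. So

$$V_n(\gamma)\ge\log\binom{n-2}k=k\log n-O_\gamma(1).$$

**Upper bound.** Let $\tau\in(0,1]$, $q>\tau^2$ and $r=q-\tau^2$. Then

$$T(q,-\tau)=r+\frac{\tau^2(1+\tau)^2}r+\tau^2+(1+\tau)^2.$$

This is at least $(1+2\tau)^2$, and it is increasing in $q$ for $q\ge\tau+2\tau^2$. Also, $T(q,s)\ge T(q,-\tau)$ for $s\le-\tau$.

Define $Q_1(\tau)=(1+2\tau)^2$ and $Q_{j+1}(\tau)=T(Q_j(\tau),-\tau)$. Since $q_t$ never decreases and $Q_1(\tau)\ge\tau+2\tau^2$, induction shows that $q_t\ge Q_j(\tau)$ after $j$ rounds with $s_t<-\tau$.

As $\tau\uparrow1$, we have $Q_{k+1}(\tau)\to Q_{k+1}>Q$. Fix $\tau<1$ with $Q_{k+1}(\tau)>Q$. By Lemma 10, at most $k$ rounds have $s_t<-\tau$. A round with $|s_t|\le\tau$ raises $q$ by at least $(1-\tau)^2$, so there are at most $Q/(1-\tau)^2$ such rounds.

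The learner knows $|s_t|$ before seeing $y_t$. It predicts $1/2$ in round one and whenever $|s_t|\le\tau$. Otherwise it gives probability $n/(n+1)$ to the sign of $\langle w_{t-1},x_t\rangle$. Then

$$L_n\le k\log(n+1)+\Big(1+\frac Q{(1-\tau)^2}\Big)\log2+1.$$

**Thresholds.** From $Q_{j+1}\ge Q_j+4$ we get $Q_j\ge4j+5$. This gives $4/(Q_j-1)\le1/(j+1)$, and summing yields $Q_j\le4j+5+\log j$. ∎

### C.3 Proof of Theorem 5

**A quadratic bound.** Take any $p\in(0,1/2)$, and let $\xi=\log\frac{1-p}p$ and $\kappa=\xi/(1-2p)$. We have $\ell(z)=\log(2\cosh(z/2))-z/2$. The function $v\mapsto\log(2\cosh(\sqrt v/2))$ is concave. At $v=\xi^2$ it has slope $1/(4\kappa)$ and value $h(p)+\kappa(1-2p)^2/2$. Bounding it by its tangent, as in Jaakkola and Jordan (2000), gives for $s\le1$

$$\ell(\kappa s)\le h(p)+\frac\kappa4\big[(1-s)_+^2-4p(1-p)\big].\tag{9}$$

Since $\ell$ is decreasing, (9) also holds for $s>1$.

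**Upper bound.** Let $\delta_t=(1-y_t\langle v_t,x_t\rangle)_+$ and $w^*=u/\gamma$. Then

$$\|v_t-w^*\|^2-\|v_{t+1}-w^*\|^2\ge2\delta_t^2-\delta_t^2=\delta_t^2,$$

so $\sum_t\delta_t^2\le Q=4np(1-p)$. Summing (9) gives $L_n\le nh(p)$.

For the remark after the theorem, use $p_t=1/(t+1)$ in (9) for $t\ge2$. Since $h(p)=p\xi-\log(1-p)$ and $\kappa p(1-p)\ge p\xi$, the loss in round $t$ is at most $\log(1+1/t)+\kappa_t\delta_t^2/4$. Round one costs $\log2$, and $\kappa_t\le\log t+2$. Summing proves the remark.

**Lower bound.** Define $E(4p(1-p))=h(p)$ for $p\in[0,1/2]$, and $E=\log2$ on $[1,\infty)$. For $p'\in[0,1/2]$, average (9) over $s=1-2p'$ and $s=2p'-1$ with weights $1-p'$ and $p'$. The left side becomes a cross-entropy, so

$$h(p')\le h(p)+\tfrac\kappa4\big[4p'(1-p')-4p(1-p)\big].$$

Thus $E$ is concave. It is nondecreasing with $E(0)=0$, and hence subadditive. For $x\le1$ we have $E(x)\le h(x/2)\le\frac x2\log\frac{2e}x$. It follows that

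$$mE(y/m)\le\tfrac y2\log(2em)\qquad(y,m\ge1).\tag{10}$$

Let $Q'=Q-3-2\log Q$. If $Q'<0$, then $Q<7$, and the claim follows from (10) and $V_n\ge0$. So assume $Q'\ge0$, and put $m=n-2$.

For $0\le j\le m/2$, the numbers $D_j=4j(m-j)/m$ increase from $0$ to at least $m-1>Q'$, in steps of at most $4$. Choose $j$ with $Q'-4\le D_j\le Q'$.

In Lemma 11, use $s=1/3$ in round two and $s=1-2j/m$ afterwards. Consider the label sequences with $y_2=-1$ and exactly $j$ later labels equal to $-1$. They have $q_2=3$ and $\sum_{t\ge3}(1-y_ts)^2=D_j$.

For $t\ge3$, let $\Delta_t=q_t-q_{t-1}$. Since $s^2\le1$, we have $\Delta_t(1-1/q_{t-1})\le(1-y_ts)^2\le4$. In particular $\Delta_t/q_{t-1}\le2$. Using $x\le2\log(1+x)$ on $[0,2]$,

$$\Delta_t\le(1-y_ts)^2+2\log(q_t/q_{t-1}).$$

Summing gives $q_n-2\log q_n\le3+D_j\le Q-2\log Q$. The function $q-2\log q$ increases on $[2,\infty)$, so $q_n\le Q$.

By Lemma 11, subadditivity and (10),

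$$\begin{aligned}V_n(\gamma)\ge\log\binom mj&\ge mE(D_j/m)-\log(m+1)\\&\ge mE(Q/m)-\tfrac12(7+2\log Q)\log(2em)-\log(m+1).\end{aligned}$$

Finally, $mE(Q/m)\ge(n-2)E(Q/n)\ge nh(p)-2\log2$. ∎

### C.4 Proof of Corollary 6

Part 1 follows from Theorems 1 and 4. When $k\ge1$, we have $\gamma^{-2}-1\ge Q_k-1\ge4k+4$. When $k=0$, the value $V_n(\gamma)$ is bounded while $\Lambda_n(\gamma)\to\infty$.

For part 2, $n\gamma^2\to\infty$ gives $p\sim1/(4n\gamma^2)$, and so $nh(p)\sim\frac14\gamma^{-2}\log(n\gamma^2)$. Write $\log n=\log(n\gamma^2)+2\log(1/\gamma)$. As $\gamma\to0$, the error term in Theorem 5 is then $o(\gamma^{-2}\log(n\gamma^2))$. Comparing with Theorem 1 gives the ratio $4$.

For part 3, apply Theorem 2 with $\varepsilon^2=10\log(2n)/((d-1)\gamma^2)\to0$, and compare with the upper bound $nh(p)$ of Theorem 5. ∎
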